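# Locating the Limit of Neuron Exclusivity Analysis via Symbolic Determinants

Claude

*Autonomous unpublished manuscript*

## Abstract

Neuron exclusivity analysis, introduced by Pan et al., judges whether a training batch can be reconstructed from its gradient by looking only at which ReLUs each sample activates. It gives one sufficient condition for reconstruction and one for non-uniqueness, and leaves the activation states in between open.

We determine how far such criteria can be extended. We consider fully connected classifiers whose input is wider than the first hidden layer, with exact gradients, generic weights and real inputs, and an active neuron for each sample in each layer. Every state is then either *secure* (a linear family of batches shares the gradient) or *insecure* (the batch is locally determined). We give an exact, deterministic polynomial-time criterion for one hidden layer, for two hidden layers with binary labels, and for any depth if one of the first three layers gives every sample an exclusive neuron. These ranges are tight in two senses. For every other depth and class number, deciding security is equivalent to symbolic determinant identity testing, even with exclusivity in all layers from the fourth on. A complete and efficiently checkable criterion would therefore imply circuit lower bounds. In the same cases we show, unconditionally, that every sound criterion preserved under uniform duplication of neurons, samples and output dimensions misses some secure state.

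## 1 Introduction

Distributed learning protocols ask their participants to send gradients in place of data. Since Zhu et al. [1] recovered training images from such gradients, it has been clear that this gives no automatic protection. Reconstruction succeeds on some batches and fails on others, and a participant would like to know which kind it holds.

Pan et al. [2] proposed to read the answer from the *activation state* of the batch, the record of which samples activate which ReLUs. They call a neuron activated by exactly one sample an exclusively activated neuron (ExAN). Their attack applies when each sample has two ExANs in the last hidden layer and one in every other hidden layer. In the opposite direction, if the first layer has no ExAN and is narrower than both the batch and the input, they construct infinitely many artifact batches with the same gradient. Neither condition mentions the values of the weights or the data, and both can be checked by counting.

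The two conditions are far apart, and Pan et al. pose the remaining states as an open question. Can their conditions be refined until they meet?

**Our Work.** We study this question for fully connected networks with $H$ hidden layers and $K$ classes, whose input is wider than the first hidden layer. We assume exact gradients, generic weights and inputs, and that each sample activates some neuron in each layer. A state is secure if it admits the linear families of artifacts found in [2]. Otherwise the gradient determines the batch locally, and we call the state insecure (Section 4). Our contributions are as follows.

**(1) Exact Boundary.** We give a min–max formula that decides security in deterministic polynomial time when $H=1$, when $H=K=2$, and when one of the first three layers gives every sample an ExAN (Theorem 1). The batch-size condition of [2] is a single term of this formula.

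**(2) Lower Bound for All Other Architectures.** For every other pair $(H,K)$, deciding security is polynomial-time equivalent to testing whether a symbolic determinant vanishes (Theorem 2). For $H\ge4$, this holds even for states that meet the exclusivity requirements of [2] in all but the first three layers. If all secure states had short, deterministically checkable certificates, a major circuit lower bound would follow.

**(3) Secure States that Counting Misses.** The condition of [2] and our formulas survive when neurons, samples and output dimensions are duplicated by a common factor. We show that security itself can be lost under this operation for exactly the pairs $(H,K)$ in (2). With three hidden layers, the rank deficiency that disappears can approach a quarter of the batch size (Theorem 3). These examples need no complexity assumption.

## 2 Related Work

**Conditions for Data Reconstruction.** A first-layer neuron activated by one sample reveals that sample, as exploited by Boenisch et al. [3]. Shariati and Alambardar Meybodi [4] subtract recovered samples and repeat, which extends exclusivity to triangular activation patterns. Wang et al. [5] prove approximate recovery for wide networks by tensor decomposition. SPEAR [6] and SPEAR++ [7] recover batches exactly, assuming among other things that the matrix of backpropagated errors has full column rank. On the negative side, R-GAP [8] and Zhang et al. [9] compare the numbers of equations and unknowns.

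The relevance of the error matrix is thus known from [2, 6]. We ask which activation states make it singular. To our knowledge, neither an exact answer nor an obstruction to one has appeared.

**Symbolic Rank.** Freezing activation patterns while letting the weights vary is also the basis of ReLU pattern varieties [10], which concern the functions a network computes. Our positive result applies Rado's theorem [11]. The symbolic determinant problem goes back to Edmonds [12], and its link to circuit lower bounds is due to Kabanets and Impagliazzo [13]. Our duplication operation is modeled on the blow-ups used for non-commutative rank [14, 15], and the commutator in Section 7 is the standard example from that theory. The last construction in that section borrows two classical ideas: the stress matrices of rigidity theory, and the index argument behind the uniqueness of the Levi-Civita connection.

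## 3 Preliminary

**Networks and Gradients.** Following the notation of [2], a network computes
$$f(X)=W_H\,\sigma(\cdots\sigma(W_0X+b_0)\cdots)+b_H,$$
where $\sigma$ is the ReLU, $W_i\in\mathbb R^{d_{i+1}\times d_i}$ and $d_{H+1}=K\ge2$. A batch consists of $M$ labeled samples $(X_m,Y_m)$, and $X$ also denotes the $d_0\times M$ matrix of its inputs. The loss is cross-entropy, and $\sigma'(0)=0$. The gradient of the loss of sample $m$ in the logits is $g^m=p^m-e_{Y_m}$, where $p^m$ is the softmax output.

Let $D_i^m$ be the diagonal $0/1$ matrix marking the neurons of layer $i$ activated by sample $m$. The *error matrix* $A\in\mathbb R^{d_1\times M}$ has columns
$$\alpha_m=D_1^mW_1^{\top}D_2^m\cdots D_H^mW_H^{\top}g^m .$$
The average gradient $\overline G_0$ with respect to $W_0$ satisfies
$$AX^{\top}=M\,\overline G_0. \tag{1}$$

**Activation States.** A *state* $\mathcal D$ consists of $K$ and the matrices $P_i\in\{0,1\}^{d_i\times M}$, $1\le i\le H$, whose $m$-th column is the diagonal of $D_i^m$. A *realization* is a choice of parameters and inputs that produces these patterns with no hidden preactivation equal to zero. Realizations form an open set. Their existence does not depend on $d_0\ge d_1$, since we may take $W_0=[I\;0]$.

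A state is *admissible* if it has a realization and every sample activates a neuron in every hidden layer. All states below are admissible.

**Symbolic Determinants.** Symbolic determinant identity testing (SDIT) asks whether a square matrix, whose entries are $0$, $\pm1$ or variables, has identically zero determinant. Variables may repeat.

We may assume that every entry is zero or a variable. To remove a $-1$ at position $(a,b)$, replace it by $0$ and add a row and column $c$ with ones at $(a,c)$, $(c,b)$ and $(c,c)$. This preserves the determinant. Then replace all ones by one new variable, which homogenizes it.

**Known Results.** We use the fact that a nonzero real-analytic function on a connected open set is nonzero almost everywhere, together with the following.

- *Rado's theorem* [11, 16]. For subspaces $U_1,\dots,U_n$ of a finite-dimensional space, the largest dimension spanned by vectors $v_i\in U_i$ is $\min_{J\subseteq[n]}\big(n-|J|+\dim\sum_{i\in J}U_i\big)$.
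- *Submodular minimization* [16]. An integer-valued submodular function, given by an evaluation oracle, can be minimized in deterministic polynomial time.
- *Kabanets–Impagliazzo* [13], with Valiant's simulation of formulas by determinants [17]. If SDIT is in NP, then $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ or the permanent has no polynomial-size arithmetic formulas over $\mathbb Z$.

## 4 Overview of the Framework

**Threat Model.** The attacker knows the network and the exact average gradient with respect to all weights and biases. Inputs are unconstrained real vectors. As in the impossibility theorem of [2], we assume $d_0>d_1$ throughout.

**Deficiency of a State.** We first remove the data and the softmax from the problem.

**Definition 1 (Deficiency).** Treat $W_1,\dots,W_{H-1}$, $V\in\mathbb R^{d_H\times(K-1)}$ and $u_1,\dots,u_M\in\mathbb R^{K-1}$ as free variables. Define $d_i\times M$ matrices $B_i$ by
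$$B_H[:,m]=D_H^mVu_m,\qquad B_i[:,m]=D_i^mW_i^{\top}B_{i+1}[:,m].$$
Write $B=B_1$. The *deficiency* is $\delta(\mathcal D)=M-\max\operatorname{rank}B$. The state is *secure* if $\delta(\mathcal D)>0$ and *insecure* otherwise.

The next proposition justifies these names. Its first part is the artifact construction of [2].

**Proposition 1.** *Fix an admissible state with deficiency $\delta$, an input dimension $d_0>d_1$, and any labels.*

1. *If $\delta>0$, every realization has a linear space of input perturbations, of dimension at least $\delta(d_0-d_1)$, that leave the whole gradient unchanged.*
2. *If $\delta=0$, then for almost every realization $A$ has rank $M$, so (1) determines $X$ from $A$. Moreover, no other inputs near $X$ give the same gradient with these labels.*
3. *If $\delta=0$ and $K=2$, then for almost every realization no other labeled batch of at most $M$ samples has the same gradient, apart from reorderings.*

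Proofs not given in the main text are in Appendix A.

**Summary of Key Results.** Table 1 shows our classification. A criterion is *complete* if it recognizes exactly the secure states. Scale-free criteria are defined in Section 7.

*Table 1: Deciding whether an admissible state is secure.*

| States | Decision problem | Complete scale-free criterion |
|---|---|---|
| $H=1$, or $H=K=2$ | polynomial time | exists |
| Layer 1, 2 or 3 gives every sample an ExAN | polynomial time | exists |
| $H=2$, $K\ge3$ | equivalent to SDIT | none |
| $H\ge3$, any $K$ | equivalent to SDIT | none |
| $H\ge4$, two ExANs per sample in layers $4,\dots,H$ | equivalent to SDIT | none |

## 5 Exact Boundary under Low Depth or Early Exclusivity

Choose a set $S$ of samples and a set $J$ of first-layer neurons. Suppose the activation patterns force the submatrix $B[J,S]$ to have rank at most $\rho(J,S)$. Each neuron outside $J$ adds at most one to the rank, so the state is secure whenever $|S|>(d_1-|J|)+\rho(J,S)$. In the following cases this argument finds every secure state.

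**Theorem 1 (Exact Boundary).** *Let $\mathcal D$ be admissible. If every sample has an ExAN in layer 1, then $\delta(\mathcal D)=0$. In each case of Table 2,*
$$\delta(\mathcal D)=\max_{J\subseteq[d_1],\;S\subseteq[M]}\big(|S|-(d_1-|J|)-\rho(J,S)\big), \tag{2}$$
*and a maximizing pair can be found in deterministic polynomial time.*

*Table 2: Here $S_j$ is the set of samples in $S$ that activate neuron $j$ of layer 2.*

| Case | $\rho(J,S)$ |
|---|---|
| (a) $H=1$ | $(K-1)\operatorname{rank}P_1[J,S]$ |
| (b) $H=K=2$ | $(K-1)\dim\operatorname{span}\{P_1[J,m]\otimes P_2[:,m]:m\in S\}$ |
| (c) Every sample has an ExAN in layer 2 | number of $m\in S$ with $P_1[J,m]\ne0$ |
| (d) Every sample has an ExAN in layer 3 | $\sum_{j=1}^{d_2}\operatorname{rank}P_1[J,S_j]$ |

The condition $M>d_1$ of [2] is the term $J=\emptyset$, $S=[M]$. Other terms give much smaller secure batches. With one hidden layer of any width, $K$ samples that share a pattern are secure. For $K=2$, so are four samples whose patterns satisfy $P_1[:,1]+P_1[:,2]=P_1[:,3]+P_1[:,4]$. Case (c) is Hall's condition: the state is insecure exactly when the samples can be matched to distinct first-layer neurons that they activate.

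The four cases have a common form. Each row of $B$ depends on its own free vector, and so does each column. This is the situation of the following lemma.

**Lemma 1.** *Let $C=(C_{im})$ be a rational block matrix with $n$ block rows and $M$ block columns. The maximum rank of the $n\times M$ matrix $(w_i^{\top}C_{im}v_m)$, over vectors $w_i$ and $v_m$, is*
$$\min_{J\subseteq[n],\;S\subseteq[M]}\big(n-|J|+M-|S|+\operatorname{rank}C[J,S]\big).$$
*A minimizing pair can be found in deterministic polynomial time.*

## 6 Hardness via Symbolic Determinants

With one more layer, or one more class in case (b), some variables are shared by many rows and many columns of $B$. We show that they can simulate the repeated variables of an arbitrary determinant.

**Theorem 2 (Hardness of the Boundary).** *Fix $H=2$ and $K\ge3$, or fix $H\ge3$ and $K\ge2$. Deciding whether an admissible state with these parameters is secure is equivalent to SDIT under deterministic polynomial-time many-one reductions. Hardness holds for states that have $d_1\ge M$ and come with a rational realization. For $H\ge4$, it holds even if every sample has two ExANs in each of the layers $4,\dots,H$.*

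**Corollary 1.** *Suppose that, for one such pair $(H,K)$, the secure states are exactly the admissible states having a polynomial-size certificate accepted by some fixed deterministic polynomial-time verifier. Then $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ or the permanent has no polynomial-size arithmetic formulas over $\mathbb Z$.*

Indeed, the hypothesis and Theorem 2 put SDIT in NP. The corollary covers any criterion of the form "some sets of samples and neurons violate an efficiently computable inequality", even if those sets are hard to find.

**Typed First Layers.** Give each sample a nonzero $0/1$ vector $\tau_m$, indexed by a finite set of *types*. We call the first layer *typed* if it has $M$ neurons of each type, and sample $m$ activates exactly those whose type is in the support of $\tau_m$.

**Lemma 2.** *Suppose the first layer is typed and $d_2\le M$.*

1. *Any prescribed rational second-layer preactivations can be obtained with rational inputs and weights, computable in polynomial time.*
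2. *For $W_1$ in a dense open set, $B\lambda=0$ if and only if*
$$\sum_m\lambda_m\,B_2[j,m]\,\tau_m=0\quad\text{for every second-layer neuron }j. \tag{3}$$

**Encoding a Determinant.** Let $T$ be an $r\times r$ matrix with entries in $\{0,\theta_1,\dots,\theta_s\}$. Assume that every variable occurs and that no column is zero. Let $\Pi$ be the set of nonzero positions, and let $\theta_{\chi(e)}$ be the entry at $e\in\Pi$. Put $k=K-1$ if $H=2$, and $k=2$ otherwise. In both cases $k\ge2$.

The state $\mathcal D_T$ has a typed first layer, with one type for each position $e$ and one for each row $a$. We write $\mathbf 1_e$ and $\mathbf 1_a$ for the corresponding unit vectors. The second layer has two neurons $L$ and $R$, and $k-1$ further neurons for each of $s+2$ *colors*.

The samples come in *groups* of $k$, which share their patterns in the first two layers. A group activates all neurons of its own color and none of another color. Table 3 lists the groups.

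*Table 3: The groups of $\mathcal D_T$.*

| Group | Type vector | Color | Also activates |
|---|---|---|---|
| Entry, one for each $e\in\Pi$ | $\mathbf 1_e$ | $\chi(e)$ | $L$ and $R$ |
| Column, one for each $b\in[r]$ | $\sum_{e\in\Pi\text{ in column }b}\mathbf 1_e$ | $s+1$ | $L$ |
| Link, one for each $e=(a,b)\in\Pi$ | $\mathbf 1_e+\mathbf 1_a$ | $s+2$ | $R$ |

Thus $M=k(2|\Pi|+r)\ge k(s+2)\ge d_2$. The type vectors of the groups of any one color are linearly independent.

If $H=3$, the third layer has two neurons. The first sample of each group activates only the first, and the second sample only the second. If $H\ge4$, the third layer has two neurons activated by all samples. Each later layer then has $2M$ neurons, two exclusive to each sample.

Intuitively, the color neurons force all groups of one color to use the same direction in any linear dependency. That direction plays the role of one variable. Neuron $L$ copies an unknown vector along the columns of $T$, and neuron $R$ forms the row sums.

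We analyze the construction together with its duplicates, which Section 7 needs.

**Definition 2 (Enlargement).** For an integer $t\ge1$, the state $t\mathcal D$ is obtained by replacing every hidden neuron and every sample by $t$ copies, and $K-1$ by $t(K-1)$.

An enlargement is admissible: copy the inputs and the neurons, divide the weights between hidden layers by $t$, and pad the input dimension. An enlarged typed layer is again typed.

**Lemma 3.** *The state $\mathcal D_T$ has a rational realization computable in polynomial time. For every $t\ge1$,*
$$\delta(t\mathcal D_T)=\min_{\Theta_1,\dots,\Theta_s\in\mathbb R^{t\times t}}\dim\ker T(\Theta),$$
*where $T(\Theta)$ is the $rt\times rt$ matrix obtained by substituting $\Theta_i$ for $\theta_i$.*

Taking $t=1$ shows that $\mathcal D_T$ is secure exactly when $\det T\equiv0$.

## 7 Secure States beyond Counting

Corollary 1 shows that a complete criterion would have strong consequences. For a natural class of criteria we can rule one out.

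Call a criterion *sound* if all states it accepts are secure, and *scale-free* if it accepts every $t\mathcal D$ whenever it accepts $\mathcal D$. The secure condition of [2] is scale-free. So is any system of homogeneous inequalities in $K-1$ and the numbers of neurons and samples with each pattern, even if its coefficients depend arbitrarily on which patterns occur. A sound scale-free criterion cannot accept a state that has an insecure enlargement.

**Theorem 3 (Limit of Scale-Free Criteria).**

1. *For the states covered by Theorem 1, $\delta(t\mathcal D)\ge t\,\delta(\mathcal D)$ for all $t$. One sound scale-free criterion accepts all the secure ones.*
2. *For each pair $(H,K)$ in Theorem 2, some admissible state $\mathcal D$ is secure while $2\mathcal D$ is insecure. For $H\ge4$, it has two ExANs per sample in layers $4,\dots,H$.*
3. *For every $k\ge2$, some admissible state with $H=3$, $K=2$ and $M=k(2k-1)\le d_1$ satisfies*
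$$\delta(\mathcal D)=\binom k2=\frac{k-1}{4k-2}\,M,\qquad \delta\big((2k-1)\mathcal D\big)=0 .$$

For the second part, apply Lemma 3 to
$$T=\begin{pmatrix}\theta_2&\theta_3&0&0\\ \theta_1&0&\theta_3&0\\ 0&\theta_1&0&\theta_3\\ 0&0&\theta_2&\theta_3\end{pmatrix}.$$
It annihilates $(\theta_3^2,-\theta_2\theta_3,-\theta_1\theta_3,\theta_1\theta_2)^{\top}$, so $\mathcal D_T$ is secure. When $\Theta_3=I$, elimination identifies $\ker T(\Theta)$ with $\ker(\Theta_1\Theta_2-\Theta_2\Theta_1)$. This kernel is zero for
$$\Theta_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad \Theta_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},$$
so $2\mathcal D_T$ is insecure.

**Interval States.** For the third part, let $n=2k-1$ and take one sample for each nonempty interval $I\subseteq[n]$. There are $nk$ of them. The first layer is typed, with $\tau_I$ the indicator vector of $I$. The second layer has $k$ neurons, activated by all samples. The third layer has $n$ neurons, and sample $I$ activates those in $I$.

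The smallest case has only six samples and hidden widths $18$, $2$ and $3$. Every realization of it has infinitely many artifact batches, and no sound scale-free criterion detects this.

## 8 Discussions

**On Exclusivity Reduction.** The defense evaluated in [2] uses a linear first layer followed by one ReLU layer. The proof of Proposition 1 applies to it with $D_1^m=I$. Then $B=W_1^{\top}B_2$, so $\delta=\max\{M-d_1,\delta'\}$, where $\delta'$ is the value of (2) in case (a) for the ReLU layer alone. This is the exact boundary of that defense for every $K$. Restoring the first ReLU makes the same question equivalent to SDIT as soon as $K\ge3$.

**Criteria vs. Numerical Tests.** Theorem 2 does not make it expensive to audit a particular batch. A participant can compute the rank of $A$, and substituting random values into $B$ decides a state with high probability. Our lower bounds concern structural conditions on the state, of the kind sought in [2].

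**Limitation & Future Directions.** The hard states have positive probability when the parameters and inputs have an everywhere positive density, but we do not claim that they are typical. Security means non-uniqueness of the batch and does not imply that every sample is hidden. Insecurity does not supply an efficient attack, and for $K\ge3$ we prove only local uniqueness. We do not treat $d_0\le d_1$ or noisy gradients, and we ran no experiments. We also do not know whether greater depth can push the fraction $1/4$ in Theorem 3 toward one.

## 9 Conclusion

For generic fully connected networks with $d_0>d_1$, the boundary between artifact families and local uniqueness has an exact min–max description when $H=1$, when $H=K=2$, and when one of the first three layers is exclusive. For all other depths and class numbers, and for exclusivity that starts one layer later, activation states encode arbitrary symbolic determinants. In those cases no scale-free criterion is complete, and any complete criterion with efficiently checkable certificates would imply a circuit lower bound.

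## Appendix A: Omitted Proofs

**Proof for Proposition 1.** Freeze the matrices $D_i^m$. The gradient then becomes a real-analytic function on the whole space of parameters and inputs, and it agrees with the true gradient on the open set of realizations.

*Rank of $A$.* Let the columns of $E$ be an orthonormal basis of the zero-sum vectors in $\mathbb R^K$. Put $V=W_H^{\top}E$, which can be any $d_H\times(K-1)$ matrix, and $\Gamma_m=D_1^mW_1^{\top}\cdots D_H^mV$. Since $g^m$ has zero sum, $\alpha_m=\Gamma_mE^{\top}g^m$. Thus $A$ is a specialization of $B$, and $\operatorname{rank}A\le M-\delta$ everywhere.

Choose $W_1,\dots,W_H$ so that $B$ reaches rank $M-\delta$ for some $u_1,\dots,u_M$, and choose $W_0$ of full row rank. As a function of $z=W_0X_m+b_0$, the loss of sample $m$ is $\phi_m(\Gamma_m^{\top}z+c_m)$ for a constant vector $c_m$. The Hessian
$$\nabla^2\phi_m=E^{\top}\big(\operatorname{diag}(p^m)-p^m(p^m)^{\top}\big)E$$
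is positive definite. Hence the differential of $z\mapsto\alpha_m$, namely $\Gamma_m\nabla^2\phi_m\Gamma_m^{\top}$, maps onto $\operatorname{col}\Gamma_m$.

The values of $(\alpha_1,\dots,\alpha_M)$ therefore cover an open subset of $\prod_m\operatorname{col}\Gamma_m$. Some minor of order $M-\delta$ is a nonzero polynomial on this product, so it is nonzero at some value of $A$. By analyticity, $\operatorname{rank}A=M-\delta$ almost everywhere.

*Part 1.* Take all $\Delta$ with $W_0\Delta=0$ and $A\Delta^{\top}=0$. They form the space $\ker W_0\otimes\ker A$, of dimension at least $(d_0-d_1)\delta$. The first equation preserves all preactivations, hence $A$ and every gradient other than $\overline G_0$. The second preserves $\overline G_0$ by (1).

*Part 2.* Fix parameters and inputs $X$ with $\operatorname{rank}A=M$, and a set $I$ of $M$ rows with $\det A_I\ne0$. At the point $\eta X$, $\eta\in\mathbb R$, the map $X'\mapsto A_I(X')X'^{\top}$ has differential
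$$\Delta\longmapsto A_I(\eta X)\Delta^{\top}+\eta\,\big(dA_I(\eta X)[\Delta]\big)X^{\top}.$$
Its determinant has the form $\sum_j\eta^ja_j(\eta)$, with $a_0(\eta)=\pm\det A_I(\eta X)^{d_0}$. Each $a_j$ is a polynomial in the softmax probabilities at $\eta X$, hence a quotient of finite sums of terms $ce^{\mu\eta}$.

Suppose the determinant vanished for all $\eta$. Clearing denominators and using the linear independence of the functions $\eta^je^{\mu\eta}$ would give $a_0\equiv0$. But $a_0(1)\ne0$. So the Jacobian determinant is a nonzero analytic function of the parameters and inputs, and the inverse function theorem applies almost everywhere.

*Part 3.* Use labels $y_m\in\{0,1\}$, and let $p_m$ be the predicted probability of label $1$. Then $\alpha_m=g_m\beta_m$, where $g_m=p_m-y_m\ne0$ and $\beta_m$ depends only on the weights and the pattern of sample $m$. For almost all parameters, the $\beta_m$ are independent and $W_0$ has full row rank. Fix such parameters.

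Since $M\le d_1<d_0$, the vectors $\tilde X_m=(X_m,1)$ are independent for almost all inputs. The gradient in $(W_0,b_0)$ is $M^{-1}\sum_mg_m\beta_m\tilde X_m^{\top}$, which then has rank $M$. A rival batch of at most $M$ samples, marked by primes, must therefore have exactly $M$ samples and independent $\beta'_j$. Applying the pseudoinverse of $[\beta'_1,\dots,\beta'_M]$ gives
$$g'_j\tilde X'_j=\sum_mU_{jm}g_m\tilde X_m,\qquad\text{and in particular}\qquad g'_j=\sum_mU_{jm}g_m .$$
The matrix $U$ depends only on the rival's patterns. There are finitely many choices of these patterns and of the rival's labels, so we fix one.

Let $F_j$ be the linear form in $\tilde X$ that gives the logit difference under the pattern of rival sample $j$. With $\psi(g)=|g|\log\frac{|g|}{1-|g|}$, we have $g'_jF_j(\tilde X'_j)=\psi(g'_j)$ for either label. Hence
$$\psi\Big(\sum_mU_{jm}g_m\Big)=\sum_mU_{jm}g_mF_j(\tilde X_m). \tag{4}$$
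Suppose $U_{jm}U_{jn}\ne0$ for some $m\ne n$. The mixed derivative in $X_m$ and $X_n$ is zero on the right. On the left it is $\psi''U_{jm}U_{jn}\nabla g_m\nabla g_n^{\top}$. This never vanishes, because $\psi''(g)=|g|^{-1}(1-|g|)^{-2}$ and $\nabla g_m$ is a nonzero multiple of $W_0^{\top}\beta_m$. By analyticity, (4) then holds only on a null set.

Outside finitely many null sets, each row of $U$ thus has one nonzero entry, so each $X'_j$ equals some $X_m$. By the rank of the gradient, this matching is a bijection. After reordering, $X'=X$ and $\beta'_m=\beta_m$. It follows that $g'_m=g_m$, so the labels agree. ∎

**Proof for Lemma 1.** For fixed $v=(v_m)$, let $\varphi_v(J)$ be the rank of the matrix with columns $C[J,m]v_m$. Row $i$ of $(w_i^{\top}C_{im}v_m)$ ranges over a subspace, and $\varphi_v(J)$ is the dimension of the sum of these subspaces over $i\in J$. By Rado's theorem, the maximum rank over $w$ is $\min_J(n-|J|+\varphi_v(J))$.

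For fixed $J$, Rado's theorem applied to the columns gives
$$\max_v\varphi_v(J)=\min_S\big(M-|S|+\operatorname{rank}C[J,S]\big). \tag{5}$$
A generic $v$ attains this maximum for all $J$ at once, which proves the formula.

The function minimized in (5) is submodular in $S$, so (5) can be evaluated in polynomial time. Its value is submodular in $J$, because it equals $\varphi_v(J)$ for one generic $v$. A second submodular minimization finds $J$, and (5) then gives $S$. ∎

**Proof for Theorem 1.** In case (a), $B_{im}=P_1[i,m]\,V[i,:]u_m$. Apply Lemma 1 with $C_{im}=P_1[i,m]I_{K-1}$.

In case (b), $V$ is a vector and $u_m$ is a scalar. Absorbing the entries of $V$ into $W_1$ gives $B_{im}=P_1[i,m]\,w_i^{\top}P_2[:,m]\,u_m$. Apply Lemma 1 with $C_{im}=P_1[i,m]P_2[:,m]$.

Now suppose every sample has an ExAN in layer $\ell$. Then $B_\ell$ contains an $M\times M$ submatrix that is diagonal after reordering. Its diagonal entries are nonzero polynomials, since by admissibility they are positive when all variables equal $1$. So $B_\ell$ generically has full column rank. For $\ell=1$ this gives $\delta=0$. For $\ell>1$ it shows that $W_{\ell-1}^{\top}B_\ell$ ranges over all $d_{\ell-1}\times M$ matrices.

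In case (c), $B$ is therefore an arbitrary matrix supported on $P_1$. Take $C_{im}=P_1[i,m]e_m$, where $e_m$ is the $m$-th unit vector of $\mathbb R^M$. The columns of $C[J,S]$ have disjoint supports, so its rank is the number of nonzero columns.

In case (d), $B_{im}=P_1[i,m]\,w_i^{\top}D_2^mv_m$ with free $w_i,v_m\in\mathbb R^{d_2}$. Take $C_{im}=P_1[i,m]D_2^m$. Grouping rows and columns by the second-layer neuron $j$ makes $C[J,S]$ block diagonal. Its $j$-th block is $P_1[J,S_j]$ padded with zero columns.

In each case $\operatorname{rank}C[J,S]=\rho(J,S)$, which gives (2). ∎

**Proof for Lemma 2.** Index the first-layer neurons by pairs $(a,m')$, where $a$ is a type and $m'\in[M]$. Take $W_0=[I\;0]$ and $b_0=0$. Let coordinate $(a,m')$ of $X_m$ be $-1$ if $\tau_m[a]=0$. Otherwise let it be $2$ for $m'=m$ and $1$ for $m'\ne m$.

The resulting first-layer outputs are linearly independent. Indeed, a dependency $\lambda$ satisfies $\Sigma_a+\lambda_{m'}\tau_{m'}[a]=0$ for all $(a,m')$, where $\Sigma_a=\sum_m\lambda_m\tau_m[a]$. Summing over $m'$ gives $(M+1)\Sigma_a=0$. Hence $\lambda_{m'}\tau_{m'}=0$ for all $m'$, and $\lambda=0$. We can therefore solve a linear system for a $W_1$ that gives any prescribed preactivations.

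For part 2, let $w_i\in\mathbb R^{d_2}$ be the $i$-th column of $W_1$. If neuron $i$ has type $a$, then
$$(B\lambda)_i=w_i^{\top}\sum_m\lambda_m\tau_m[a]\,B_2[:,m].$$
Generically, the $M\ge d_2$ vectors $w_i$ of each type span $\mathbb R^{d_2}$. This gives (3). ∎

**Proof for Lemma 3.**

*Realization.* By Lemma 2 we may prescribe the second-layer preactivations, which settles $H=2$. For $H\ge3$, split the second layer into two sets: $L$ together with the neurons of color $s+2$, and all other neurons. By Table 3, every sample activates a neuron in each set. So the sums $(\pi_m,\pi'_m)$ of its outputs over the two sets can be any positive numbers.

If $H=3$, take the sums $(2,1)$ and $(1,2)$ for the two samples of each group, and use the third-layer preactivations $\pm(\pi_m-\pi'_m)$.

If $H\ge4$, take $(\pi_m,\pi'_m)=(m,m^2)$ and let the third layer output these sums. Give both fourth-layer neurons of sample $m'$ the preactivation $\frac12-(m-m')^2$. It is affine in $(m,m^2)$ and positive only for $m=m'$. In later layers use the coordinatewise preactivation $2h-\frac12$, where $h$ is the previous output.

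*Reduction to groups.* In $t\mathcal D_T$, each group has $kt$ samples. Write $B_2[:,m]=D_2^mZ\xi_m$ with $\xi_m\in\mathbb R^{kt}$. Here $(Z,\xi_m)=(V,u_m)$ if $H=2$, and $(Z,\xi_m)=(W_2^{\top},B_3[:,m])$ otherwise. The matrix $Z$ is free and shares no variables with the $\xi_m$. Generically, the $\xi_m$ of each group form a basis of $\mathbb R^{kt}$, for the following reasons.

- If $H=2$, they are free vectors.
- If $H=3$, then for generic $V$, $t$ of them are arbitrary in $\mathbb R^t\oplus0$ and the other $t$ are arbitrary in $0\oplus\mathbb R^t$.
- If $H\ge4$, then $B_4$ is block diagonal, with one $2t\times t$ block for each original sample. Each block is a product of free matrices all of whose dimensions are at least $t$. So $B_4$ generically has full column rank, and $B_3=W_3^{\top}B_4$ is arbitrary.

Let $Z_L,Z_R\in\mathbb R^{t\times kt}$ be the rows of $Z$ for the copies of $L$ and $R$, and let $Z_i\in\mathbb R^{(k-1)t\times kt}$ be the rows for color $i$. Let $\Omega$ be the dense open set of variable values on which (3) describes $\ker B$, each group gives a basis, and stacking $Z_L$ or $Z_R$ on any $Z_i$ gives an invertible matrix.

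At a point of $\Omega$, define $Q_i\in\mathbb R^{kt\times t}$ by $Z_LQ_i=I$ and $Z_iQ_i=0$. Its columns are a basis of $\ker Z_i$, and $\Theta_i=Z_RQ_i$ is invertible. For $\lambda\in\mathbb R^{tM}$ and a group $\gamma$, put $c_\gamma=\sum_{m\in\gamma}\lambda_m\xi_m$. The map $\lambda\mapsto(c_\gamma)$ is a linear bijection, and (3) becomes
$$\sum_{\gamma\text{ activating }j}\tau_\gamma\otimes Z_jc_\gamma=0,\qquad j\in\{L,R,1,\dots,s+2\}. \tag{6}$$

*Solving the equations.* The type vectors of one color are independent. So (6) for color $i$ says exactly that $c_\gamma\in\ker Z_i$ for each group of that color. For the entry, column and link groups we may thus write $c_\gamma$ uniquely as
$$Q_{\chi(e)}x_e,\qquad Q_{s+1}y_b,\qquad Q_{s+2}x'_e,$$
respectively, with $x_e,y_b,x'_e\in\mathbb R^t$.

At the type $e=(a,b)$, the equations for $L$ and $R$ read
$$x_e+y_b=0,\qquad \Theta_{\chi(e)}x_e+\Theta_{s+2}x'_e=0 .$$
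They determine $x$ and $x'$ from $y$. At the type of row $a$, the equation for $L$ is empty, and the equation for $R$ reads
$$0=\sum_{e\in\Pi\text{ in row }a}\Theta_{s+2}x'_e=\sum_{b:\,(a,b)\in\Pi}\Theta_{\chi(a,b)}\,y_b .$$
Therefore $\ker B\cong\ker T(\Theta)$ at every point of $\Omega$.

Every tuple of invertible $\Theta_i$ occurs on $\Omega$. Since $k\ge2$, we can take $Z_L=(I,0,\dots,0)$ and $Z_R=(0,I,0,\dots,0)$, and choose $Z_i$ with kernel $\{(v,\Theta_iv,0,\dots,0):v\in\mathbb R^t\}$. Finally, a polynomial matrix attains its maximum rank on every dense set. Applying this to $\Omega$ and to the invertible tuples proves the formula. ∎

**Proof for Theorem 2.** Put the SDIT instance in the form given in Section 3. If it has a zero column, replace it by the singular matrix of Section 7. Lemma 3 with $t=1$ then gives the reduction from SDIT, and $\mathcal D_T$ has the stated properties.

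For the converse, let $F$ be an $M\times d_1$ matrix of new variables. The state is secure exactly when $\det(FB)\equiv0$. We have
$$FB=F\,[D_1^1\;\cdots\;D_1^M]\;\prod_{i=1}^{H-1}\operatorname{diag}_m(W_i^{\top}D_{i+1}^m)\;\operatorname{diag}_m(V)\;\operatorname{diag}_m(u_m),$$
where $\operatorname{diag}_m$ denotes a block diagonal matrix with one block per sample. This is a product $F_1\cdots F_q$ of polynomial-size matrices whose entries are $0$, $1$ or variables. By a Schur complement, its determinant equals, up to sign, that of
$$\begin{pmatrix}0&F_1&&&\\ &I&F_2&&\\ &&\ddots&\ddots&\\ &&&I&F_{q-1}\\ F_q&&&&I\end{pmatrix},$$
which is an instance of SDIT. ∎

**Proof for Theorem 3.** *Part 1.* The bound $\operatorname{rank}B[J,S]\le\rho(J,S)$ holds without the exclusivity and binary-label hypotheses of Table 2. In cases (a), (c) and (d), $B$ remains a specialization of the matrix $(w_i^{\top}C_{im}v_m)$ used for Theorem 1. In case (b) with any $K$, the columns of $B[J,S]$ are the images of $P_1[J,m]\otimes P_2[:,m]\otimes u_m$ under one linear map. These tensors lie in a space of dimension $\rho(J,S)$.

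The right side of (2) is thus a lower bound on the deficiency of every state of the relevant depth. Replacing $J$ and $S$ by the sets of all their copies multiplies each of its three terms by $t$. This proves $\delta(t\mathcal D)\ge t\delta(\mathcal D)$. It also shows that accepting a state whenever one of these lower bounds is positive is a sound scale-free criterion.

*Part 2* was proved in Section 7.

*Part 3.* We first realize the interval state. By Lemma 2, we may give the sample $I=[a,b]$ the positive second-layer preactivations
$$\big(a+b,\;(a-\tfrac12)(b+\tfrac12),\;1,\dots,1\big).$$
Give neuron $j$ of the third layer the preactivation $-(j-a+\frac12)(j-b-\frac12)$. It is an affine function of the second-layer output, is nonzero, and is positive exactly when $j\in I$.

Now consider $t\mathcal D$. For a copy $m$ of the sample $I$, we have $B_2[:,m]=\sum_{b\in I}Z_bu_m$. Here $Z_b\in\mathbb R^{kt\times t}$ is the product of the columns of $W_2^{\top}$ and the rows of $V$ that belong to the copies of neuron $b$. Taking those rows of $V$ to form an identity matrix shows that the $Z_b$ are arbitrary.

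Choose the $u_m$ of each interval to form a basis of $\mathbb R^t$, and choose $W_1$ generic. Put $c_I=\sum_{m\text{ copy of }I}\lambda_mu_m$ and $C_{ab}=\sum_{I\ni a,b}c_I$. For $a\le b$, the vector $C_{ab}$ is $c_{[a,b]}$ plus terms from strictly larger intervals. So $\lambda\mapsto C$ is a linear bijection onto the symmetric $n\times n$ arrays with entries in $\mathbb R^t$. Equation (3) becomes
$$\sum_{b=1}^nZ_bC_{ab}=0\qquad\text{for all }a\in[n]. \tag{7}$$

For $t=1$, the solutions are the symmetric matrices whose columns lie in the kernel of the $k\times n$ matrix $[Z_1\cdots Z_n]$. That kernel generically has dimension $k-1$, so the solutions form a space of dimension $\binom k2$. Hence $\delta(\mathcal D)=\binom k2$.

For $t=n$, we have $kt=n(n+1)/2$, the dimension of the space of symmetric $n\times n$ matrices. Choose the $Z_b$ so that $(v_1,\dots,v_n)\mapsto\sum_bZ_bv_b$ returns the symmetric part of the matrix with rows $v_b$. Write $C_{abj}$ for coordinate $j$ of $C_{ab}$. Then (7) says $C_{abj}=-C_{ajb}$. Together with the symmetry in the first two indices, this gives
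$$C_{abj}=C_{baj}=-C_{bja}=-C_{jba}=C_{jab}=C_{ajb}=-C_{abj}.$$
So $C=0$, and $\delta(n\mathcal D)=0$. ∎
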